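# PLANAR DESIGNS ON WHICH STRONGER NUGGET-FREE GAUSSIAN CORRELATION LOWERS THE ERROR REGRET ALMOST N-FOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two equiprobable Gaussian classes are trained on $N$ planar sites each, under a known Gaussian correlation function without nugget. For every fixed anisotropy parameter $t<1$ we construct designs on which the plug-in rule has expected error regret $O(N^{-1}\ln^4N)$. On the same sites, under the weaker isotropic correlation, no rule is consistent. The ratio of the two first-order regrets never exceeds $N$, so the construction is optimal up to a logarithmic factor. On these designs any fixed imbalance between the class sizes also destroys consistency.

## 1. INTRODUCTION

Positively correlated observations partly repeat one another, so stronger correlation is expected to make a training sample less useful. When a constant mean is estimated from a finite set of sites $S\subset\mathbb R^2$ with correlation matrix $C$, the usefulness is measured by the *effective sample size* (see, e.g., [2])

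$$c(S)=\mathbf 1'C^{-1}\mathbf 1,\qquad \frac1{c(S)}=\min\Big\{u'Cu:\ \sum_j u_j=1\Big\}.\tag{1.1}$$

We mainly consider the *Gaussian correlation function* without nugget,

$$\rho(h)=\exp\big(-\theta_2(t^2h_1^2+h_2^2)\big),\qquad \theta_2,t>0,\tag{1.2}$$

called the Ornstein–Uhlenbeck model by Šaltytė and Dučinskas [1]. It is isotropic for $t=1$. For $t<1$ every correlation is at least as large as in the isotropic case.

Vybíral [3, Corollary 2] proved that the entrywise square of a real $N\times N$ correlation matrix dominates $N^{-1}\mathbf 1\mathbf 1'$ in the positive semidefinite order. The function (1.2) is the square of another Gaussian correlation function, so

$$1\le c(S)\le |S|.\tag{1.3}$$

In [1] the first-order error regret of the plug-in rule is expressed through the effective sample sizes of the classes. An example with eight sites compares isotropy with anisotropy, and a $4:4$ allocation with a $5:3$ allocation. The paper ends with the unproved remark that isotropy gives the smaller regret.

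We determine how far these comparisons can change on other designs. For $t>1$ two sites already contradict the remark, so the case of interest is $t<1$. In the model (1.2), with $N$ sites per class, isotropy can then win by a factor of at most $1/t$. It can lose by a factor of order $N/\ln^4N$, however close the fixed $t$ is to one. The loss comes from specially constructed, tightly clustered designs with a sharp threshold (Theorem 3.1). Below the threshold $c(S)$ is bounded, and above it $c(S)$ is almost of the order of $|S|$.

## 2. CLASSIFICATION PROBLEM

We use the model of [1] with equal prior probabilities. An observation from class $\Omega_l$ has distribution $N_p(\mu_l,\Sigma)$ and density $p_l$, $l=1,2$. The Mahalanobis distance between the means is $\Delta>0$. The training sample of $\Omega_l$ is observed on a set $D_l$ of $N_l\ge1$ sites in an open domain $D\subset\mathbb R^2$. It is Gaussian with covariance matrix $C_l\otimes\Sigma$. The two samples and the observation to be classified are independent, and only the means are unknown.

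Put $c_l=c(D_l)$. The maximum likelihood estimator $\hat\mu_l$ has distribution $N_p(\mu_l,\Sigma/c_l)$. The *plug-in rule* is the Bayes rule with $\hat\mu_l$ in place of $\mu_l$.

**Definition 2.1.** The *expected error regret* (EER) of a rule is its misclassification probability, averaged over the training sample, minus the Bayes error.

The first-order term of the plug-in EER is called AEER in [1]. It equals $1/c_1+1/c_2$ times a positive constant depending only on $\Delta$ and $p$. Since $c_l$ will sometimes stay bounded, we also record two non-asymptotic bounds. The second is Le Cam's two-point argument.

**Lemma 2.1.** *There is $K=K(\Delta,p)$ with the following properties.*

*(a) The plug-in rule has $EER\le K(1/c_1+1/c_2)$.*

*(b) Suppose $c_l\le\delta^{-2}$, where $0<\delta\le1$. Move $\mu_l$ directly away from the other mean by Mahalanobis distance $\delta$. Then every rule has $EER\ge\delta^2/K$ at the original or at the new pair of means.*

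*Proof.* Take $\Sigma=I$ and $\mu_1=-\mu_2=(\Delta/2,0,\dots,0)'$. Write $x=(x_1,\tilde x)$, and let $\phi$ be the standard normal density of $\tilde x$. The regret of a trained rule is the integral of $|p_1-p_2|/2$ over the set where it differs from the Bayes rule.

(a) Let $e=|\hat\mu_1-\mu_1|+|\hat\mu_2-\mu_2|$. The plug-in discriminant differs from the true one, $\Delta x_1$, by at most $e(|x|+\Delta/2)+e^2/2$. If $e\le\min(1,\Delta/2)$, the rules can therefore differ only where $|x_1|\le Ke(1+|\tilde x|)$. As $|p_1-p_2|\le K|x_1|\phi(\tilde x)$, the regret is at most $Ke^2$. For larger $e$ this bound is trivial. Now take expectations.

(b) Let $l=1$. On the slab $\delta/8<x_1<3\delta/8$ the two Bayes rules disagree, and $|p_1-p_2|\ge\delta\phi(\tilde x)/K$ for both pairs of means. The two laws of the training sample have Kullback–Leibler divergence $c_1\delta^2/2\le1/2$, so their total variation distance is at most $1/2$. At each point of the slab, the two probabilities of differing from the Bayes rule thus add up to at least $1/2$. Integration over the slab gives the claim. ∎

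Our *aim* is to find the extreme values of the ratio $AEER^{is}/AEER^{anis}$ of isotropic to anisotropic regret over all designs. Later work on the classification problem compares particular designs numerically [4, 5]. For equally spaced sites in a fixed interval, Xu and Stein [6] showed that $c(S)$ has order $\sqrt N$ under (1.2); see also [7]. Karvonen and Oates [8] discuss the long-range extrapolation that this model permits.

The closest result is due to Gomi and Tsuji [9]. In their language, $c(S)$ is the magnitude of $S$ with squared Euclidean distances. They give examples, starting with four planar points, in which it is not increasing in $\theta_2$. Pendyala [10] gives a non-monotone example for a metric of negative type. To our knowledge, the possible size of the effect has not been determined before.

We use several known tools: the description of the Gaussian reproducing kernel space [11], derivative observations in place of coalescing sites (cf. [7]), estimates by harmonic measure [12], and the energy method for random series [13].

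## 3. MAIN RESULTS

Write (1.2) as $\rho=e^{-q/2}$, where

$$q(z)=az_1^2+bz_2^2,\qquad a=2\theta_2t^2,\quad b=2\theta_2 .$$

Fix $0<\varepsilon<1/2$ and let $a,b\in[\varepsilon,1/\varepsilon]$. Up to the end of the proof of Theorem 3.1, $K$ denotes positive constants that depend only on $\varepsilon$.

Let $H$ be the Hilbert space of entire functions on $\mathbb C^2$ of the form

$$f=e^{-q/2}\sum_{j,k\ge0}F_{jk}z_1^jz_2^k,\qquad \|f\|^2=\sum_{j,k}|F_{jk}|^2\frac{j!\,k!}{a^jb^k}<\infty .$$

Summing the exponential series shows that its reproducing kernel is $\rho(z-\bar z')$. Hence

$$|f(z)|\le\|f\|\,e^{q(\operatorname{Im}z)},\qquad c(S)=\min\{\|f\|^2:\ f=1\text{ on }S\}.\tag{3.1}$$

In particular, $c(S)$ cannot decrease when a site is added. For a holomorphic map $g$ put $g^*(\tau)=\overline{g(\bar\tau)}$.

**Definition 3.1.** Let $A$ be a holomorphic map from a neighbourhood of $0\in\mathbb C$ into $\mathbb C^2$, with $A(0)=0$. We call $f\in H$ *$m$-admissible* if both $f(A(\tau))$ and $f(A^*(\tau))$ equal $1+O(\tau^{m+1})$ as $\tau\to0$. The least value of $\|f\|^2$ over such $f$ is denoted by $J_m$.

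The first lemma shows that real sites can reproduce these conditions.

**Lemma 3.1.** *Suppose $A'(0)$ and $\overline{A'(0)}$ are linearly independent. Let $\varphi_0,\dots,\varphi_{2m}$ be distinct angles in $[0,2\pi)$, and let*

$$S_r=\{2\operatorname{Re}A(re^{i\varphi_j}):\ 0\le j\le2m\}.$$

*These sites are distinct for small $r>0$, and $c(S_r)\to J_m$ as $r\to0$, uniformly in $a,b$.*

*Proof.* The map $\Psi(\sigma,\sigma')=A(\sigma)+A^*(\sigma')$ is biholomorphic near the origin. The $j$th site is $\Psi(re^{i\varphi_j},re^{-i\varphi_j})$, so the sites are distinct.

Expand $f\circ\Psi=\sum f_{jk}\sigma^j\sigma'^k$, and put $\Lambda_kf=f_{k0}$ and $\Lambda_{-k}f=f_{0k}$ for $k\ge0$. By (3.1) and Cauchy's estimates, $|f_{jk}|\le B^{j+k+1}\|f\|$ with $B=B(A,\varepsilon)$. The value of $f$ at the $j$th site is therefore

$$\sum_{|k|\le m}e^{ik\varphi_j}r^{|k|}\big(\Lambda_kf+O(r^2\|f\|)\big)+O(r^{m+1}\|f\|),$$

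where the errors inside the sum do not depend on $j$.

Invert the Vandermonde matrix $(e^{ik\varphi_j})$ and divide the $k$th resulting functional by $r^{|k|}$. We obtain functionals $\Lambda_k^r$ with $\|\Lambda_k^r-\Lambda_k\|=O(r)$. The condition $f=1$ on $S_r$ is equivalent to $\Lambda_0^rf=1$ and $\Lambda_k^rf=0$ for $0<|k|\le m$. Thus $c(S_r)$ is the $(0,0)$ entry of the inverse Gram matrix of the $\Lambda_k^r$. Likewise $J_m$ is that entry for the $\Lambda_k$.

The $\Lambda_k$ are linearly independent, because $H$ contains functions with any prescribed finite Taylor expansion. Their Gram matrix consists of derivatives of the kernel, so it is continuous in $(a,b)$. Uniform convergence follows by compactness. ∎

We now construct $A$. Informally, $m$ derivatives determine the field along the curve up to distance about $\sqrt{m/a}$. Our curve stays near a non-real line up to distance $R$, and this part carries bounded information about the mean. Just beyond $R$ it returns to the real plane and visits almost $R^2$ well-separated points.

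The function

$$\beta(\zeta)=\frac{\zeta}{1+\sqrt{1-\zeta^2}}$$

maps the upper half-plane conformally onto the upper half of the unit disc. It is continuous up to the boundary, with $\beta(\infty)=i$, and it is real on $[-1,1]$. On $[-1/2,1/2]$ we have $1/2\le\beta'\le1$.

Let $0<\kappa\le1/8$ be a small constant and let $R$ be large. Let $L$ be the largest integer with $2^LL^3\le R^2$, and put $M=24L$. Then

$$\ln(1+R)\le L\le3\ln R,\qquad 2^{-L}\le KL^3/R^2 .$$

Take vectors $U_1,\dots,U_L$ in the unit disc of $\mathbb R^2$. For $\operatorname{Im}w\ge0$ define

$$\beta_k(w)=\beta\Big(\frac{\tan 2^kw}{M}\Big),\qquad V(w)=\big(1,\ \kappa^2\beta(w/2)\big)+\frac{\kappa}{\sqrt M}\sum_{k=1}^L2^{-k/2}\beta_k(w)U_k,$$

$$\tau(w)=R(1+\kappa w^2),\qquad Z(w)=\tau(w)V(w).$$

These functions are holomorphic in the upper half-plane and continuous on its closure. The map $\tau(w)$ takes the upper half-plane conformally onto $\mathbb C\setminus[R,\infty)$. We define $A$ on this slit plane by $A(\tau(w))=Z(w)$, so that $A(0)=0$.

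Since $|\beta_k|\le1$, we have, uniformly in $w$ and the $U_k$,

$$V(w)=\big(1,\ \kappa^2\beta(w/2)\big)+O(L^{-1/2}).\tag{3.2}$$

In the next two lemmas $\kappa$ is sufficiently small in terms of $\varepsilon$, the number $R$ is sufficiently large in terms of $\varepsilon$ and $\kappa$, and the $U_k$ are arbitrary.

**Lemma 3.2.** *The vectors $A'(0)$ and $\overline{A'(0)}$ are linearly independent. If $m\le(1-\varepsilon)aR^2$, then $J_m\le K_\kappa$, where $K_\kappa$ depends only on $\varepsilon$ and $\kappa$.*

*Proof.* On the disc $|\tau|\le(1-\varepsilon/4)R$ we have $|w|^2\ge\varepsilon/(4\kappa)$. For small $\kappa$ this gives $|\beta(w/2)-i|\le1/10$. By (3.2), on this disc

$$V_1=1+o(1),\qquad |V_2/V_1-i\kappa^2|\le\kappa^2/5 .$$

For $|z|<(1-\varepsilon/3)R$, Rouché's theorem shows that $A_1(\tau)=z$ has exactly one solution in the disc. The solution is simple and depends holomorphically on $z$. Near the origin, $A$ is therefore a reparametrization of $z\mapsto(z,z\psi(z))$, where

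$$\psi\text{ is holomorphic and }|\psi-i\kappa^2|\le\kappa^2/5\quad\text{for }|z|<(1-\varepsilon/3)R .$$

As $\psi(0)$ is not real, the first claim follows.

We have $|\psi-\psi^*|\ge\kappa^2$ and $|\psi^2+\kappa^4|\le\kappa^4/2$. If $\kappa^2\le\varepsilon$, then $b\kappa^4\le a$, and so

$$|a+b\psi^2|\le a-b\kappa^4/2\le(1-\gamma)a,\qquad \gamma=\varepsilon^2\kappa^4/2 .$$

Put $g(z)=\exp\big(q(z,z\psi(z))/2\big)$ and

$$P=\frac{\psi g^*-\psi^*g}{\psi-\psi^*},\qquad Q=\frac{g-g^*}{\psi-\psi^*}.$$

Then $P+\psi Q=g$, $P+\psi^*Q=g^*$ and $Q(0)=0$. Moreover,

$$|P(z)|+|Q(z)|\le K_\kappa e^{(1-\gamma)a|z|^2/2}.$$

For $1\le k\le m$ the circle $|z|^2=k/a$ lies in the domain of $\psi$. Cauchy's estimate on this circle and Stirling's formula give, for the Taylor coefficients,

$$\big(|P_k|^2+|Q_k|^2\big)\frac{k!}{a^k}\le K_\kappa e^{(1-\gamma)k}\frac{k!}{k^k}\le K_\kappa\sqrt k\,e^{-\gamma k}.\tag{3.3}$$

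Now let

$$f=e^{-q/2}\Big(\sum_{k=0}^mP_kz_1^k+\sum_{k=1}^mQ_kz_1^{k-1}z_2\Big).$$

At $(z,z\psi(z))$ the bracket equals $g+O(z^{m+1})$, and at $(z,z\psi^*(z))$ it equals $g^*+O(z^{m+1})$. Hence $f$ is $m$-admissible. Since $P_0=1$, summing (3.3) gives $\|f\|^2\le K_\kappa$. ∎

For the opposite estimate we use the set

$$E=\Big\{x\in[0,1]:\ \sum_{k=1}^L\sec^2(2^kx)\le M^2/4\Big\}.$$

The indicator of $[0,1]\setminus E$ is at most $\sum_k\min(1,4M^{-2}\sec^22^kx)$. Each term has mean at most $4/M$ over its period, and hence integral at most $12/M$ over $[0,1]$. Thus $E$ has measure at least $1/2$.

For $x\in E$ we have $|\tan2^kx|\le M/2$. So $Z(x)\in\mathbb R^2$, and

$$\sum_{k=1}^L2^{-k}\beta_k'(x)\le M/4 .\tag{3.4}$$

Suppose $g$ maps the upper half-plane holomorphically into itself and is real and analytic near a real point $x$. Nevanlinna's representation has the form $g'(w)=g_0+\int(s-w)^{-2}d\chi(s)$, with $g_0\ge0$ and a positive measure $\chi$. It gives $|g'(x+iy)|\le g'(x)$, and therefore

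$$|g(x+i\eta)-g(x)|\le\eta g'(x),\qquad\eta>0.\tag{3.5}$$

For $x\in E$ this applies to every $\beta_k$ and to $\beta(\cdot/2)$.

**Lemma 3.3.** *Let $m\ge(1+\varepsilon)aR^2-1$, and let $f$ be $m$-admissible with $\|f\|\le R$. Put $\eta=(L+1)/(\kappa R)^2$. Then*

$$|f(Z(x+i\eta))-1|\le1/2\qquad\text{for all }x\in E.$$

*Proof.* The constants $K$ below do not depend on $\kappa$. Put $G=f\circ A-1$. By (3.1),

$$\ln|G|\le L+q(\operatorname{Im}A).\tag{3.6}$$

By (3.2), $|V-(1,0)|\le2\kappa^2$. Hence, for $|\tau|\le2R$,

$$\ln|G(\tau)|\le L+K\kappa^2R^2+a(\operatorname{Im}\tau)^2.\tag{3.7}$$

Apply the maximum principle to the holomorphic function $\tau^{-m}G(\tau)e^{a\tau^2/2}$ in $|\tau|<R$, using the identity $(\operatorname{Im}\tau)^2+\operatorname{Re}(\tau^2)/2=|\tau|^2/2$. For $|\tau|=sR$ with $s<1$, it shows that we may add to the right side of (3.7) the term

$$m\ln s+\frac{aR^2}2(1-s^2)\le-(m-aR^2)(1-s)\le-\frac{\varepsilon^2R^2}2(1-s).\tag{3.8}$$

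Next consider the subharmonic function $v(w)=\ln|G(\tau(w))|-L$ in the half-disc $|w|<2$, $\operatorname{Im}w>0$. It is bounded above. We estimate it on the boundary.

On the semicircle $|\operatorname{Im}\tau|\le4\kappa R$, so (3.7) gives $v\le K\kappa^2R^2$.

On the middle third of the semicircle $\operatorname{Re}(w^2)\le-2$. There $|\tau/R|^2\le1-4\kappa+16\kappa^2\le(1-\kappa)^2$, so (3.8) gives

$$v\le K\kappa^2R^2-\varepsilon^2\kappa R^2/2 .$$

On the diameter both $\tau(w)$ and $\beta(w/2)$ are real. The numbers $y_k=\operatorname{Im}\beta_k(w)$ lie in $[0,1]$, so

$$\Big(\sum_k2^{-k/2}y_k\Big)^2\le2\sum_k2^{-k/2}y_k\sum_{j\ge k}2^{-j/2}\le7\sum_k2^{-k}y_k .$$

By (3.6), $v\le K\kappa^2R^2W$ on the diameter, where

$$W=M^{-1}\sum_k2^{-k}\operatorname{Im}\beta_k .$$

The function $W$ is nonnegative and harmonic in the half-disc, and continuous on its closure.

Let $\omega_1$ and $\omega_2$ be the harmonic measures, in the half-disc, of the semicircle and of its middle third. The maximum principle yields

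$$v\le K\kappa^2R^2(W+\omega_1)-\tfrac12\varepsilon^2\kappa R^2\omega_2 .$$

By reflection, the density of harmonic measure at a point $\zeta$ of the semicircle is a constant multiple of

$$\frac{(4-|w|^2)\operatorname{Im}w\,\operatorname{Im}\zeta}{|\zeta-w|^2\,|\bar\zeta-w|^2}.$$

At $w=x+i\eta$ with $x\in E$ and $\eta\le1$, this gives $\eta/K\le\omega_2\le\omega_1\le K\eta$. Also $W\le\eta/4$ there, by (3.4) and (3.5). Consequently, for small $\kappa$,

$$v(x+i\eta)\le(K\kappa^2-\kappa/K)R^2\eta\le-\kappa^2R^2\eta=-L-1 .$$

Thus $|G|\le e^{-1}$ at these points. ∎

From now on $\kappa=\kappa(\varepsilon)$ is fixed so that Lemmas 3.2 and 3.3 hold.

**Lemma 3.4.** *For large $R$ the vectors $U_k$ can be chosen, independently of $a$, $b$ and $m$, so that $J_m\ge R^2/(KL^4)$ whenever $m\ge(1+\varepsilon)aR^2-1$.*

*Proof.* Let $f$ be $m$-admissible. We may assume $\|f\|\le R$. For $x\in E$ put $z_x=Z(x+i\eta)$. By (3.4), (3.5) and the choice of $L$,

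$$|z_x-Z(x)|\le KR\eta\big(1+2^{L/2}\sqrt M\big)\le K .$$

As $Z(x)$ is real, it follows that

$$|\rho(z_x-\bar z_y)|\le K\exp\big(-\varepsilon|Z(x)-Z(y)|^2/4\big),\qquad x,y\in E .$$

Lemma 3.3, the reproducing property and the Cauchy–Schwarz inequality give

$$\frac1{16}\le\Big|\int_Ef(z_x)\,dx\Big|^2\le K\|f\|^2I,\qquad I=\int_E\int_Ee^{-\varepsilon|Z(x)-Z(y)|^2/4}\,dx\,dy .$$

It remains to choose the $U_k$ so that $I\le KL^4/R^2$.

Take them independent and uniform on the unit disc. The set $E$ does not depend on them. Let $x,y\in E$ with $d=|x-y|\ge2^{-L}$, and choose $k\in\{1,\dots,L\}$ with $1\le2^kd\le2$. Then $\sin2^kd\ge4/5$, so

$$|\beta_k(x)-\beta_k(y)|\ge\frac{|\tan2^kx-\tan2^ky|}{2M}\ge\frac{2}{5M|\cos2^ky|},\qquad|\beta_k(y)|\le\frac1{M|\cos2^ky|}.$$

Since $\tau(x)\ge R$ and $|\tau(x)-\tau(y)|\le R/8$, we obtain

$$|\tau(x)\beta_k(x)-\tau(y)\beta_k(y)|\ge R/(4M).$$

Conditionally on the other vectors, $Z(x)-Z(y)$ is thus uniform on a disc whose squared radius is at least $\kappa^2R^2d/(32M^3)$. The integrand of $I$ then has expectation at most $KL^3/(R^2d)$.

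Integration over the pairs with $d\ge2^{-L}$ gives at most $KL^4/R^2$. The remaining pairs have measure at most $2^{1-L}\le KL^3/R^2$. So the expectation of $I$ satisfies the required bound, and hence so does $I$ for some choice of the $U_k$. ∎

**Theorem 3.1.** *For every $0<\varepsilon<1/2$ there are $K$ and $n_0$ with the following property. Let $n\ge n_0$, and let $D\subset\mathbb R^2$ be open and nonempty. Then $D$ contains a set $\Gamma$, of any prescribed finite size, such that for all $a,b\in[\varepsilon,1/\varepsilon]$ and all nonempty $S\subset\Gamma$, under the correlation function $\exp(-(ah_1^2+bh_2^2)/2)$,*

$$c(S)\le K\quad\text{if }|S|\le(1-\varepsilon)an,$$

$$c(S)\ge\frac{n}{K\ln^4n}\quad\text{if }|S|\ge(1+\varepsilon)an .$$

*Proof.* By stationarity we may assume $0\in D$. Put $R^2=n/2$, and take $A$ with the vectors of Lemma 3.4. Fix distinct angles $\varphi_j$, one more than the prescribed size, and consider the sites $2\operatorname{Re}A(re^{i\varphi_j})$.

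There are finitely many subsets of these sites, and $J_m\ge1$ for all $m$. By Lemma 3.1 we can therefore choose $r$ so small that the sites are distinct and lie in $D$, and every subset of odd size $2m+1$ has effective sample size between $J_m/2$ and $2J_m$ for all $a,b$. Let $\Gamma$ consist of all these sites but one.

If $|S|\le(1-\varepsilon)an$, add the spare site when $|S|$ is even. The resulting set has $m\le(1-\varepsilon)aR^2$, and Lemma 3.2 applies. If $|S|\ge(1+\varepsilon)an$, remove a site when $|S|$ is even. Then $m\ge(1+\varepsilon)aR^2-1$, and Lemma 3.4 applies. In both cases the monotonicity of $c$ in $S$ completes the proof. ∎

In the rest of the paper $K$ may depend on all fixed parameters, but not on $N$ or on the sites.

**Corollary 3.1.** *In the model (1.2), fix $\theta_2>0$, $0<t<1$ and $0<\alpha<1$. For all large $N$ there are $2N$ sites in $D$ such that every division of them between the two classes satisfies the following.*

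*(a) If the correlation is anisotropic with parameter $t$ and $N_1=N_2=N$, then the plug-in rule has AEER and EER at most $KN^{-1}\ln^4N$.*

*(b) If the correlation is isotropic, or if it is anisotropic and $\min(N_1,N_2)\le\alpha N$, then $\min(c_1,c_2)\le K$. Hence $AEER\ge1/K$, and no sequence of rules has $EER\to0$ for all pairs of means.*

*Proof.* Choose $\varepsilon$ so small that $2\theta_2t^2$ and $2\theta_2$ lie in $[\varepsilon,1/\varepsilon]$ and $\max(t^2,\alpha)\le(1-\varepsilon)/(1+\varepsilon)$. Define $n$ by $N=(1+\varepsilon)2\theta_2t^2n$, and apply Theorem 3.1 with $|\Gamma|=2N$. In case (a) both classes are above the threshold. In case (b) a class of smallest size is below it. Now use Lemma 2.1, with $\delta$ independent of $N$ in part (b). ∎

The same proof works when the anisotropic model is replaced by the isotropic one with parameter $t^2\theta_2$. Thus any fixed increase of the correlation length can have the same effect.

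**Corollary 3.2.** *In the model (1.2) with fixed $\theta_2>0$ and $0<t<1$, every design with $N$ sites per class satisfies*

$$t\le\frac{AEER^{is}}{AEER^{anis}}\le N .$$

*For all large $N$, some design in $D$ has ratio at least $N/(K\ln^4N)$.*

*Proof.* The upper bound follows from (1.3), and the last claim from Corollary 3.1. The spectral density of (1.2) is

$$\frac1{4\pi\theta_2t}\exp\Big(-\frac{\xi_1^2/t^2+\xi_2^2}{4\theta_2}\Big).$$

It is at most $1/t$ times its value for $t=1$. The same is then true of every quadratic form $u'Cu$, and (1.1) gives the lower bound. ∎

## 4. EXAMPLE

A small reversal can be seen with three sites. Take $\theta_2=1/2$ and the sites $(0,0)$ and $(r^2,\pm r)$. As $r\to0$ they observe $X$, $\partial_2X$ and $\partial_2^2X+2\partial_1X$ at the origin, where $X$ is a scalar field of unit variance. The second variable is uncorrelated with the others. The third has variance $3+4t^2$ and covariance $-1$ with $X$. Hence

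$$c(S)\to\frac{3+4t^2}{2+4t^2},$$

which is $7/6$ for $t=1$ and $4/3$ for $t=1/2$.

For the full effect, take the $2N$ sites of Corollary 3.1 with $\alpha=3/4$ and $N$ divisible by four. Divide them in the proportions of the two schemes of [1]. Table 1 gives the resulting orders. For independent observations, passing from the first scheme to the second multiplies AEER by only $16/15$.

**Table 1.** Order of AEER on the designs of Corollary 3.1.

| Allocation | Independent | Isotropic | Anisotropic, $t<1$ |
|---|---|---|---|
| $4:4$ | $1/N$ | $1$ | between $1/N$ and $N^{-1}\ln^4N$ |
| $5:3$ | $1/N$ | $1$ | $1$ |

The example in [1] also includes the *exponential correlation function* $\exp\big(-\theta_2\sqrt{t^2h_1^2+h_2^2}\big)$ and a *nugget effect*. A nugget fraction $\nu\in[0,1)$ replaces $C$ by $(1-\nu)C+\nu I$. Either change greatly limits the reversal.

**Proposition 4.1.** *Fix $\theta_2>0$ and $0<t<1$, and consider planar designs with $N\ge2$ sites per class.*

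*(a) For the exponential model with any nugget fraction, $t\le AEER^{is}/AEER^{anis}\le t^{-2}$.*

*(b) For the Gaussian model with a fixed nugget fraction $\nu>0$, this ratio is at most $K\ln N$. It is unbounded over all $N$ and all designs.*

*Proof.* (a) The spectral density is proportional to $t^{-1}(\theta_2^2+\xi_1^2/t^2+\xi_2^2)^{-3/2}$. It lies between $t^2$ and $1/t$ times its value for $t=1$. These bounds pass to $u'Cu$, with or without nugget, and (1.1) applies.

(b) Let a set $S$ of $N$ sites meet exactly $k$ cells of the unit square grid. Choosing one site in each of these cells and using equal weights in (1.1) gives $c(S)\ge k/K$.

For $f\in H$ and $\sum u_j=1$, write $1=\sum u_jf(s_j)+\sum u_j(1-f(s_j))$. The Cauchy–Schwarz inequality and (1.1) give

$$c(S)\le\frac{\|f\|^2}{1-\nu}+\frac1\nu\sum_{s\in S}|1-f(s)|^2 .$$

Let $B$ be the $K\sqrt{\ln N}$-neighbourhood of $S$, and let $f=(\mathbf 1_B*\rho)/\int\rho$. For large enough $K$ we have $|1-f|\le1/N$ on $S$. Also $\|f\|^2\le\operatorname{area}(B)/\int\rho\le Kk\ln N$. Thus $k/K\le c(S)\le Kk\ln N$ in both models, which bounds the ratio.

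Finally, take a design from Corollary 3.2 and replace each site by $j$ nearby sites. Let these coalesce, and then let $j\to\infty$. Each effective sample size tends to $1/(1-\nu)$ times its nugget-free value on the original design. The ratio therefore tends to the nugget-free ratio, which can be arbitrarily large. ∎

The designs of Theorem 3.1 are extremal examples for the exact model, and the proof gives no lower bound on the distances between their sites. We do not claim that the exponent $4$ of the logarithm, or the bound $K\ln N$ in Proposition 4.1, is best possible.

## REFERENCES

[1] J. Šaltytė and K. Dučinskas. Statistical classification based on observations of random Gaussian fields. *Math. Model. Anal.*, **4**, 1999, 153–162.

[2] R. Vallejos and F. Osorio. Effective sample size of spatial process models. *Spatial Statistics*, **9**, 2014, 66–92.

[3] J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, **368**, 2020, 107140.

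[4] K. Dučinskas. Statistical classification of the observation of nuggetless spatial Gaussian process with unknown sill parameter. *Nonlinear Anal. Model. Control*, **14** (2), 2009, 155–163.

[5] L. Dreižienė and M. Karaliutė. The influence of training sampling size on the expected error rate in spatial classification. *Liet. Mat. Rink.*, **53** (A), 2012, 24–29.

[6] W. Xu and M.L. Stein. Maximum likelihood estimation for a smooth Gaussian random field model. *SIAM/ASA J. Uncertain. Quantif.*, **5**, 2017, 138–175.

[7] H. Dette and A. Zhigljavsky. Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968, 2021.

[8] T. Karvonen and C.J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

[9] K. Gomi and H. Tsuji. On the monotonicity of magnitude functions of negative type finite semimetric spaces. arXiv:2608.15720, 2026.

[10] V.S. Pendyala. Thirteen results in magnitude theory. arXiv:2610.13958, 2026.

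[11] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, **52**, 2006, 4635–4643.

[12] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, Cambridge, 1995.

[13] J.-P. Kahane. *Some Random Series of Functions*, 2nd ed. Cambridge University Press, Cambridge, 1985.
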